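# Exact Asymptotics and Optimal Rates for Smoothed Weighted Difference Quotients of Any Order in Random Design

Claude

*Autonomous unpublished manuscript*

**Abstract**

Weighted difference quotients turn regression data into noisy derivatives, which are then smoothed. Their theory in random design, due to Liu and De Brabanter (2020), covers two derivatives and assumes that the noisy derivatives are short range dependent. We show that this assumption fails, and we derive the exact asymptotic conditional bias, variance and limit law for derivatives of every order $q$. No estimate of the design density is needed. The results hold at an interior point, for i.i.d. errors, a smooth positive design density, a smooth compactly supported kernel and mild growth conditions on the tuning parameters. For a smoother of odd degree $p$ and regression functions with $q+p+1$ continuous derivatives, the estimator can be tuned to the minimax rate if and only if $(2q-3)(p+1)\le 8q+2$. If the design density has $q+p$ continuous derivatives, an extrapolated version attains that rate for every $q$ and every odd $p$.

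**Keywords:** derivative estimation, difference quotients, random design, spacings, minimax rate

## 1. Introduction

We begin with what is known about difference based derivative estimators and what this paper adds. We then fix the model and recall the smoother.

### 1.1. Earlier work and the state of the art

Suppose that a regression function has $q+s$ bounded derivatives and that the errors are Gaussian. The minimax rate for the squared error of its $q$-th derivative at a point is $n^{-2s/(2s+2q+1)}$ (Stone, 1980). Local polynomial regression attains it (Fan and Gijbels, 1996). Related results exist for splines (Zhou and Wolfe, 2000) and kernel ridge regression (Liu and Li, 2023), and Chang and Braun (2026) study bias reduction for local linear slopes.

Difference based methods avoid fitting the regression function. For equispaced designs they were developed by Charnigo et al. (2011), De Brabanter et al. (2013), Wang and Lin (2015), Dai et al. (2016) and Wang et al. (2019, 2022). Dai et al. (2016) treat derivatives of any order.

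For random design the closest work, and the strongest known to us, is Liu and De Brabanter (2018, 2020). We refer to the 2020 paper as LDB. Its estimator combines $k$ symmetric quotients and smooths the result by a local polynomial of odd degree $p$ and bandwidth $h$. For a uniform design, Theorem 2 of LDB bounds the bias by a quantity of order $h^{p+1}+k/n$. It gives a variance of order $n/(k^3h)$, with an unknown constant, under the short range dependence condition of De Brabanter et al. (2018). Other designs are handled through estimates of the design distribution and density. LDB report that iterating the quotients is inconsistent beyond the second derivative. They ask for a direct treatment of general designs and for a joint choice of $k$ and $h$.

We work at an interior point, with i.i.d. errors, and we condition on the design. The design density is positive and smooth there, and the kernel is smooth and compactly supported. Under these assumptions, which Sections 2 and 3 make precise, we prove the following.

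1. For suitable $k$, the iterated quotients are consistent and asymptotically normal for every order $q$. They are computed from the original design points, without transformation (Theorem 1).
2. The smoothed estimator has an explicit asymptotic bias and variance and is asymptotically normal (Theorem 2). The term $k/n$ in the bias becomes $(k/n)^2$. The variance has two parts. For $q=1$, one has the form found by LDB, with a constant that we compute. The other is absent from their formula.
3. We find the best rate of this estimator for every $q$ and every odd $p$. It is minimax exactly when $(2q-3)(p+1)\le8q+2$ (Corollary 2).
4. For a smoother design density, extrapolation in $k$ removes this restriction. One may take $k$ to be an explicit power of $n$ and use a consistent plug-in bandwidth. With a suitable kernel, the asymptotic bias and variance equal those of Epanechnikov local polynomial regression (Theorem 3 and Corollary 3).

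Section 2 treats the noisy and smoothed derivatives, Section 3 treats extrapolation and tuning, and Section 4 concludes. The appendices contain the proofs.

### 1.2. Equispaced and random designs

We observe $n$ independent copies of $(X,Y)$, where

$$Y=m(X)+e,\qquad \mathbf E[e]=0,\qquad 0<\mathbf{Var}[e]=\sigma^2<\infty, \tag{1}$$

and $e$ is independent of $X$. Let $F$ and $f$ be the distribution function and density of $X$. We fix $q\ge1$ and a point $x_0$, and put $f_0=f(x_0)$ and $u_0=F(x_0)$. The sorted design is $\mathbb X=(X_{(1)},\dots,X_{(n)})$. The response and error attached to $X_{(i)}$ are $Y_i$ and $e_i$.

On an equispaced grid, differencing is a convolution, and summation by parts moves it onto the weights of the smoother. Random spacings leave a remainder in this operation, and our main task is to evaluate it. A related effect inflates the variance of convolution type regression estimators by a constant factor (Chu and Marron, 1991). Here it can change the rate.

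### 1.3. Local polynomial regression

Let $K$ be a symmetric density and $K_h=K(\cdot/h)/h$. Given data $(X_{(i)},v_i)$, the local polynomial fit at $x_0$ is the coefficient $\theta_0$ in the minimizer of

$$\sum_i\Big\{v_i-\sum_{a=0}^p\theta_a(X_{(i)}-x_0)^a\Big\}^2K_h(X_{(i)}-x_0).$$

It has the form $\sum_iW_iv_i$ and reproduces polynomials of degree at most $p$. Its equivalent kernel is

$$K^*(t)=(1,0,\dots,0)\,\mathbf S^{-1}(1,t,\dots,t^p)^\top K(t),\qquad \mathbf S=\Big(\int t^{a+a'}K(t)\,dt\Big)_{0\le a,a'\le p}. \tag{2}$$

Throughout, $p$ is odd, $s=p+1$, $\mu=\int t^sK^*(t)\,dt$ and $R(g)=\int g^2$.

## 2. First and higher order derivative estimation

### 2.1. Construction from order statistics

Put $D_{ij}=X_{(i+j)}-X_{(i-j)}$ and define a matrix $T$ by

$$(Tv)_i=\sum_{j=1}^kw_{ij}\,\frac{v_{i+j}-v_{i-j}}{D_{ij}},\qquad w_{ij}=\frac{D_{ij}^2}{\sum_{l=1}^kD_{il}^2}. \tag{3}$$

The $w_{ij}$ are the variance minimizing weights of LDB (Proposition 1). The noisy derivative of order $q$ is

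$$\hat Y^{(q)}_i=(T^qY)_i,\qquad qk<i\le n-qk. \tag{4}$$

For a uniform design this is their estimator (8) when $q=1$. When $q>1$ it is their recursion (18), with the same $k$ at each stage. We write

$$\delta=k/n,\qquad b=\delta/f_0 .$$

Let $Q$ be the quantile function of $X$. We may take $X_{(i)}=Q(U_i)$, where $U_1<\dots<U_n$ are uniform order statistics. The first lemma is a uniform version of Lemma 1 of LDB.

**Lemma 1** *Let $I\subset(k,n-k]$ be a nonrandom interval of integers and let $\ell=\log(3+|I|/k)$. If $\ell/k\to0$, then*

$$\varepsilon:=\frac1k\max_{i\in I,\ |j|\le k}\big|n(U_{i+j}-U_i)-j\big|=O_p\big(\sqrt{\ell/k}\big).$$

Proof: Appendix A. ■

### 2.2. Asymptotic properties of the noisy derivatives

- **Assumption 1.** Near $x_0$, $f$ is positive and has $q+1$ continuous derivatives.

Let $G(t)=\frac34(1-t^2)_+$ and $G'(t)=-\frac32t\,1_{[-1,1]}(t)$. Let $G_q$ be the $q$-fold convolution of $G$. Then $H_q=G_q^{(q)}$ is the $q$-fold convolution of $G'$. Define

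$$B_q=\sum_{a=0}^{q-1}\left(\frac{f\,m^{(a+3)}-3f'\,m^{(a+2)}}{10f^3}\right)^{(q-1-a)}. \tag{5}$$

For the uniform design on $[0,1]$, $B_q=q\,m^{(q+2)}/10$.

**Theorem 1** *Assume (1) and Assumption 1, and let $m$ have $q$ continuous derivatives near $x_0$. Let $k\to\infty$, $k/n\to0$ and $i/n\to u_0$. Put $v_n=\sigma^2R(H_q)/(kb^{2q})$. Then*

$$\mathbf{Var}[\hat Y_i^{(q)}|\mathbb X]=v_n\{1+o_p(1)\},\qquad v_n^{-1/2}\big(\hat Y_i^{(q)}-\mathbf E[\hat Y_i^{(q)}|\mathbb X]\big)\xrightarrow{d}N(0,1),$$

*and $\mathbf E[\hat Y_i^{(q)}|\mathbb X]-m^{(q)}(X_{(i)})=o_p(1+v_n^{1/2})$. If $m$ has $q+2$ continuous derivatives near $x_0$, then*

$$\mathbf E[\hat Y_i^{(q)}|\mathbb X]-m^{(q)}(X_{(i)})=B_q(x_0)\,\delta^2+o_p(\delta^2+v_n^{1/2}).$$

Proof: Appendix C. ■

For $q=1$ and a uniform design, the leading constants agree with Theorem 1 and Appendix F of LDB. They observed that unequal spacings create a bias which accumulates in the recursion. Theorem 1 shows that this bias remains of smaller order than the standard deviation. The recursion is therefore consistent for $q>2$ as well.

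**Corollary 1** *Under the assumptions of Theorem 1, $\hat Y_i^{(q)}-m^{(q)}(X_{(i)})\to0$ in probability if and only if $k^{2q+1}/n^{2q}\to\infty$. If $m$ has $q+2$ continuous derivatives near $x_0$ and $k\asymp n^{(2q+4)/(2q+5)}$, the conditional mean squared error is $O_p(n^{-4/(2q+5)})$.*

Proof: Appendix C. ■

**Remark 1** By (17) in Appendix C, the conditional correlation of $\hat Y_i^{(1)}$ and $\hat Y_{i+j}^{(1)}$ is

$$R(G')^{-1}\int G'(t)\,G'(t-j/k)\,dt+o_p(1),$$

uniformly in $|j|\le k$. It exceeds $1/2$ for a number of lags proportional to $k$. Assumption 5 of LDB requires the correlation function $\rho_n$ to satisfy $n\int|\rho_n|=O(1)$. This cannot hold when $k\to\infty$.

### 2.3. Asymptotic properties of the smoothed derivatives

Applying the smoother of Section 1.3 to the noisy derivatives (4) gives

$$\hat m^{(q)}_{k,h}(x_0)=\sum_iW_i\hat Y_i^{(q)}. \tag{6}$$

For $q=1$ and a uniform design this is estimator (12) of LDB. We need two further assumptions.

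- **Assumption 2.** $K$ is a symmetric density that vanishes outside $[-1,1]$. Its restriction to $[-1,1]$ has $q$ continuous derivatives, and $K^{(a)}(\pm1)=0$ for $0\le a<q$.
- **Assumption 3.** The sequences $h$ and $k$ are nonrandom, with $h\to0$, $nh^2\to\infty$, $k/n\to0$ and $k/\log^2n\to\infty$.

Let $\psi$ be the odd function that vanishes outside $[-2,2]$ and satisfies

$$\psi(t)=\tfrac3{16}\,(4-18t+12t^2-t^4),\qquad 0<t\le2. \tag{7}$$

Put $\psi_1=\psi$, $\psi_{a+1}=\psi_a*G'$ and $\kappa_q=R(\psi_q)$. With $K_h^*=K^*(\cdot/h)/h$ and $G_{q,b}=G_q(\cdot/b)/b$, define

$$V_1=\frac{\sigma^2}{nf_0}\,R\big((K_h^**G_{q,b})^{(q)}\big),\qquad V_2=\sigma^2\kappa_qR(K^*)\,\frac{(nf_0)^{2q-1}}{h\,k^{2q+1}},\qquad V=V_1+V_2 .$$

The next theorem is our main result.

**Theorem 2** *Assume (1) and Assumptions 1–3, and let $m$ have $q+s$ continuous derivatives near $x_0$. Put $\beta=\mu\,m^{(q+s)}(x_0)/s!$. Then*

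$$\mathrm{bias}[\hat m^{(q)}_{k,h}(x_0)|\mathbb X]=\beta h^s+B_q(x_0)\,\delta^2+o_p(h^s+\delta^2+V^{1/2}),$$

$$\mathbf{Var}[\hat m^{(q)}_{k,h}(x_0)|\mathbb X]=(V_1+V_2)\{1+o_p(1)\},$$

$$V^{-1/2}\big(\hat m^{(q)}_{k,h}(x_0)-\mathbf E[\hat m^{(q)}_{k,h}(x_0)|\mathbb X]\big)\xrightarrow{d}N(0,1).$$

*Moreover, $\kappa_q>0$, $\kappa_1=83/140$ and $V_1\asymp n^{-1}(h+\delta)^{-2q-1}$. If $k=o(nh)$, then $V_1\sim\sigma^2R(K^{*(q)})/(nf_0h^{2q+1})$.*

Proof: Appendix D. ■

In the setting of LDB, with $q=1$ and a uniform design, the variance for $k=o(nh)$ is

$$\sigma^2\left\{\frac{R(K^{*\prime})}{nh^3}+\frac{83}{140}\,\frac{n\,R(K^*)}{k^3h}\right\}\{1+o_p(1)\}. \tag{8}$$

Their formula corresponds to the second term, with an unknown constant $3(1+\rho_c)/2$ in place of $83/140$. Our proof shows that this term comes from the fluctuation of the spacings. The first term dominates as soon as $k/(nh)^{2/3}\to\infty$.

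### 2.4. Exact rates of convergence

Fix a compact neighbourhood of $x_0$. Let $\mathcal M$ be the set of functions whose derivatives of orders $0,\dots,q+s$ are continuous and bounded by one there. We write $A\asymp_pA'$ if $A/A'$ and $A'/A$ are both $O_p(1)$.

**Corollary 2** *Under (1) and Assumptions 1–3,*

$$\sup_{m\in\mathcal M}\mathrm{MSE}[\hat m^{(q)}_{k,h}(x_0)|\mathbb X]\asymp_p h^{2s}+\delta^4+\frac1{n(h+\delta)^{2q+1}}+\frac1{n^2h\,\delta^{2q+1}}. \tag{9}$$

*The smallest order of (9) over all sequences allowed by Assumption 3 is $n^{-\tau}$, where*

$$\tau=\min\left\{\frac{2s}{2s+2q+1},\ \frac{8s}{(2q+5)s+2}\right\}.$$

*It is attained by $h\asymp n^{-\tau/(2s)}$ and $k\asymp n^{1-\tau/4}$. It equals Stone's rate if and only if $(2q-3)s\le8q+2$.*

Proof: Appendix E. ■

The condition holds for every odd $p$ when $q=1$, for $p\le17$ when $q=2$, and for every $q$ when $p\le3$. The table compares $\tau$ with the exponents that LDB obtain by optimizing their bounds jointly. Their second order estimator differs from (4).

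| | $p=1$ | $p=3$ | $p=5$ | $p=7$ |
|---|---|---|---|---|
| $q=1$, LDB | 8/11 | 16/21 | 24/31 | 32/41 |
| $q=1$, Corollary 2 | 4/7 | 8/11 | 4/5 | 16/19 |
| $q=2$, LDB | – | 16/29 | 24/43 | 32/57 |
| $q=2$, Corollary 2 | 4/9 | 8/13 | 12/17 | 16/21 |

The first two entries of the first row exceed the minimax exponent. They arise from omitting the first term of (8). In every other comparison, $\tau$ is the larger exponent.

## 3. Bias correction and choice of the tuning parameters

### 3.1. Extrapolation in $k$

The term $V_2$ calls for a large $k$, while the bias $B_q\delta^2$ calls for a small one. Richardson extrapolation resolves this conflict. The device is well known for bandwidths (Schucany and Sommers, 1977; Cheng et al., 2018), and we apply it to $k$. For an integer $J\ge1$, put

$$\tilde m^{(q)}_{k,h}(x_0)=\sum_{a=1}^J\pi_a\,\hat m^{(q)}_{ak,h}(x_0),\qquad \pi_a=\prod_{\substack{1\le a'\le J\\ a'\ne a}}\frac{(a'k+\frac12)^2}{(a'k+\frac12)^2-(ak+\frac12)^2}. \tag{10}$$

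For $J=1$ this is (6). We take a nonrandom $k\asymp n^\gamma$, where

$$\frac{4q(s+q)}{(2q+1)(2s+2q+1)}<\gamma<1-\frac{s}{2J(2s+2q+1)}. \tag{11}$$

This interval is nonempty if and only if $(2q+1-4J)s<2J(4q+1)$. That inequality always holds for $J=s/2$. It holds for $J=1$ when $(2q-3)s<8q+2$.

**Theorem 3** *Assume (1) and let $1\le J\le s/2$. Near $x_0$, let $m$ have $q+s$ continuous derivatives, and let $f$ be positive with $q+2J-1$ continuous derivatives. Let $K$ satisfy Assumption 2 with $q+1$ in place of $q$. Take nonrandom $h\asymp n^{-1/(2s+2q+1)}$ and $k\asymp n^\gamma$, with $\gamma$ as in (11). Then*

$$\mathrm{bias}[\tilde m^{(q)}_{k,h}(x_0)|\mathbb X]=\beta h^s+o_p(h^s),\qquad \mathbf{Var}[\tilde m^{(q)}_{k,h}(x_0)|\mathbb X]=\frac{\sigma^2R(K^{*(q)})}{nf_0h^{2q+1}}\{1+o_p(1)\},$$

*and the supremum over $\mathcal M$ of the conditional mean squared error is $O_p(n^{-2s/(2s+2q+1)})$. For any data dependent $\hat h$ with $\hat h/h\to1$ in probability,*

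$$\sqrt{nh^{2q+1}}\,\big\{\tilde m^{(q)}_{k,\hat h}(x_0)-m^{(q)}(x_0)-\beta h^s\big\}\xrightarrow{d}N\big(0,\ \sigma^2R(K^{*(q)})/f_0\big).$$

Proof: Appendix F. ■

Martins-Filho and Saraiva (2012) prove a limit theorem with a random bandwidth for ordinary local polynomial regression.

### 3.2. Selecting $k$, $h$ and the kernel

Within (11), the value of $k$ has no first order effect, so no unknown quantity enters its choice. If $\beta\ne0$, the asymptotic mean squared error in Theorem 3 is minimized by

$$h_{\rm opt}=\left\{\frac{(2q+1)\,\sigma^2R(K^{*(q)})}{2s\,\beta^2f_0\,n}\right\}^{1/(2s+2q+1)}.$$

Replacing $\sigma^2$, $\beta$ and $f_0$ by consistent estimates leaves the limit law unchanged.

For example, take $q=1$, $p=3$ and $J=1$. Then (11) reads $20/33<\gamma<9/11$, which contains the order $k\asymp n^{4/5}$ used by LDB. With $h\asymp n^{-1/11}$, the mean squared error is $O_p(n^{-8/11})$. The bound stated for their two step rule is $O_p(n^{-2/5})$.

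**Corollary 3** *In Theorem 3, take $K(t)\propto(1-t^2)_+^{q+1}$. Then (10) has the same asymptotic bias and variance as the local polynomial estimator of $m^{(q)}(x_0)$ with degree $p+q$, bandwidth $h$ and Epanechnikov weights.*

Proof: Appendix G. ■

Epanechnikov weights minimize the asymptotic mean squared error of local polynomial regression among nonnegative symmetric Lipschitz kernels (Fan and Gijbels, 1996, Theorem 3.4). Smoothed quotients therefore match the best such estimator of degree $p+q$ to first order.

## 4. Conclusions

We have determined the first order behaviour of smoothed weighted difference quotients of any order, at an interior point of a smooth random design. Random spacings add an explicit term to the variance, and this term decides whether the minimax rate can be reached. When it cannot, extrapolation in $k$ restores the rate, provided the design density is smooth enough.

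The results are pointwise and asymptotic, and they do not cover boundary points. Our kernel condition is stronger than that of LDB and excludes the Gaussian kernel. The threshold in Corollary 2 is proved for a common $k$ at all stages of the recursion. Rough design densities and stage dependent $k$ are left for further study.

## Appendix A. Proof of Lemma 1

Let $\mathcal E_i$, $i\in\mathbb Z$, be independent standard exponential variables. We use the representation (David and Nagaraja, 2003)

$$n(U_i-U_{i-1})=\rho\,\mathcal E_i,\qquad \rho=n\Big/\sum_{i=1}^{n+1}\mathcal E_i=1+O_p(n^{-1/2}). \tag{12}$$

For $0<j\le k$ it gives $n(U_{i+j}-U_i)-j=\rho\sum_{a=1}^j(\mathcal E_{i+a}-1)+(\rho-1)j$, and negative $j$ is symmetric. Each such sum is a difference of two partial sums within a block $(ak,(a+2)k]$. At most $O(1+|I|/k)$ blocks are involved.

For $|\theta|\le1/2$ we have $\mathbf E\exp\{\theta(\mathcal E_1-1)\}\le\exp(\theta^2)$. Let $0<x\le2k$ and apply Doob's inequality with $\theta=\pm x/(4k)$. The largest absolute partial sum in a block then exceeds $x$ with probability at most $2\exp\{-x^2/(8k)\}$. Take $x=A\sqrt{k\ell}$ with $A$ large, and sum over the blocks. ■

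## Appendix B. Two Auxiliary Lemmas

With probability tending to one, the estimators involve only design points in an arbitrarily small neighbourhood of $x_0$. We therefore multiply $m$ by a fixed smooth cut-off function. We also continue $Q$ from a neighbourhood of $u_0$ to $\mathbb R$, with no loss of smoothness, so that $Q'$ is positive everywhere and constant outside a compact set. Put $r=m\circ Q$.

Let $C^a$ be the space of functions on $\mathbb R$ whose derivatives up to order $a$ are bounded and uniformly continuous. Its norm is $\|g\|_{(a)}=\max_{j\le a}\operatorname{ess\,sup}|g^{(j)}|$. We also use this norm when $g^{(a-1)}$ is only Lipschitz. Assumption 1 gives $Q'\in C^{q+1}$. The vector $(g(U_i))_i$ is written $[g]$. Constants $C$ do not depend on $n$, $k$, $h$ or $m$.

The nonzero entries of $T$ are $T_{i,i+j}=D_{ij}/\sum_{l=1}^kD_{il}^2$ for $0<|j|\le k$. Their deterministic counterparts are

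$$t_j=\frac{d_j}{\sum_{l=1}^kd_l^2},\qquad d_j(u)=Q(u+j/n)-Q(u-j/n).$$

Define

$$\mathcal Tg(u)=\sum_{|j|\le k}t_j(u)\,g(u+j/n),\qquad \mathcal T^*g(u)=\sum_{|j|\le k}(t_jg)(u-j/n).$$

Put $\Omega=\sum_{j=1}^kj^2$ and $\omega_j=j^2/\Omega$. Let $A_jg(u)$ be the mean of $g$ over $[u-j/n,u+j/n]$, and let $\alpha_j=A_jQ'/\sum_{l=1}^k\omega_l(A_lQ')^2$. For $j>0$ we have $t_j=-t_{-j}=nj\alpha_j/(2\Omega)$. Hence

$$\mathcal Tg=\sum_{j=1}^k\omega_j\,\alpha_j\,A_jg',\qquad \mathcal T^*g=-\sum_{j=1}^k\omega_j\,A_j\{(\alpha_jg)'\}. \tag{13}$$

Uniformly in $j$, we have $\|\alpha_j\|_{(q+1)}\le C$, $\alpha_j=1/Q'+O(\delta)$ and $\|t_j\|_{(1)}\le C/(k\delta)$.

**Lemma 2** *Let Assumption 1 hold, with $k\to\infty$ and $\delta\to0$.*

*(a) For $0\le a\le q$, $\|\mathcal Tg\|_{(a)}+\|\mathcal T^*g\|_{(a)}\le C\|g\|_{(a+1)}$.*

*(b) Let $J\ge0$, $r\in C^{q+2J}$ and $Q'\in C^{q+2J-1}$. Put $\bar\delta=(k+\frac12)/n$. Then, uniformly in $u$,*

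$$\mathcal T^qr=\sum_{\nu=0}^J\bar\delta^{2\nu}\phi_\nu+o(\delta^{2J})+O(n^{-2}).$$

*The $\phi_\nu$ are continuous and do not depend on $n$ or $k$. We have $\phi_0=m^{(q)}\circ Q$ and, if $J\ge1$, $\phi_1=B_q\circ Q$. For $r$ in a bounded subset of $C^{q+2J}$, the $\phi_\nu$ are uniformly bounded and the remainder is uniformly $O(\delta^{2J}+n^{-2})$.*

*Proof.* Part (a) follows from (13) and Leibniz's rule, because $A_j$ is an average that commutes with differentiation.

For (b), first let $g',Q'\in C^{a+2J}$. Taylor's formula gives, in $C^a$ and uniformly in $j\le k$,

$$A_jg'=\sum_{\nu=0}^J\frac{(j/n)^{2\nu}}{(2\nu+1)!}\,g^{(2\nu+1)}+o(\delta^{2J}),$$

and likewise for $Q'$. The midpoint rule on $[-k-\frac12,k+\frac12]$ gives

$$\sum_{j=1}^k\omega_j(j/n)^{2\nu}=\frac3{2\nu+3}\,\bar\delta^{2\nu}+O(n^{-2}).$$

Insert these expansions in $\mathcal Tg=\sum_j\omega_j(A_jQ')(A_jg')\big/\sum_j\omega_j(A_jQ')^2$. The leading term $Q'^2$ of the denominator is bounded away from zero, so the quotient can be expanded in the algebra $C^a$:

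$$\mathcal Tg=\sum_{\nu=0}^J\bar\delta^{2\nu}L_\nu g+o(\delta^{2J})+O(n^{-2}). \tag{14}$$

Here $L_\nu g\in C^{a+2J-2\nu}$ does not depend on $n$ or $k$, and

$$L_0g=\frac{g'}{Q'},\qquad L_1g=\frac1{10}\Big(\frac{g'''}{Q'}-\frac{g'Q'''}{Q'^2}\Big).$$

Now $Q'=(1/f)\circ Q$ and $Q''=-(f'/f^3)\circ Q$. For $g=\varphi\circ Q$, the chain rule therefore gives

$$L_0g=\varphi'\circ Q,\qquad L_1g=\frac{f\varphi'''-3f'\varphi''}{10f^3}\circ Q.$$

We claim that, for $0\le a\le q$, $\mathcal T^ar$ has an expansion of the stated form in $C^{q-a}$, with $\nu$-th coefficient in $C^{q-a+2J-2\nu}$. This is trivial for $a=0$. To pass from $a$ to $a+1$, apply (14) in $C^{q-a-1}$ to the $\nu$-th coefficient, with $J-\nu$ in place of $J$, and apply part (a) to the remainder.

At $a=q$ we obtain $\phi_0=L_0^qr=m^{(q)}\circ Q$ and $\phi_1=\sum_{a<q}L_0^{q-1-a}L_1L_0^ar=B_q\circ Q$. The uniform statement follows by the same steps, with each Taylor remainder bounded by the norm of the function. ■

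**Lemma 3** *Let Assumption 1 hold, let $I$ and $\varepsilon$ be as in Lemma 1, and let $\varepsilon$ and $\delta$ be sufficiently small. Put*

$$\xi_{ij}=n(U_{i+j}-U_{i-j})-2j,\qquad \zeta_i=\sum_{j=1}^kj\,\xi_{ij}.$$

*(a) Uniformly in $i\in I$ and $|j|\le k$,*

$$T_{i,i+j}-t_j(U_i)=\frac n{Q'(U_i)}\Big(\frac{\xi_{ij}}{4\Omega}-\frac{j\zeta_i}{2\Omega^2}\Big)+O\Big(\frac{\varepsilon(\varepsilon+\delta)}{k\delta}\Big)=O\Big(\frac\varepsilon{k\delta}\Big).$$

*(b) For $i\in I$, $|(T[g]-[\mathcal Tg])_i|\le C\varepsilon\min\{\|g\|_{(1)},\ \delta\|g\|_{(2)}\}$.*

*(c) If $l\pm k\in I$, then*

$$(T^\top[g]-[\mathcal T^*g])_l=\sum_{|j|\le k}\{T_{l-j,l}-t_j(U_{l-j})\}\,g(U_{l-j})+O(\varepsilon\|g\|_{(1)}).$$

*Proof.* (a) Evaluate $d_j$ and $Q'$ at $U_i$. Since $|U_{i+j}-U_i-j/n|\le\varepsilon\delta$, the mean value theorem gives

$$\Delta_j:=D_{ij}-d_j=Q'\xi_{ij}/n+O(\varepsilon\delta^2)=O(\varepsilon\delta).$$

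Also $d_j=2jQ'/n+O(\delta^2)$, and $\sum_ld_l^2=4\Omega Q'^2n^{-2}\{1+O(\delta)\}\asymp k\delta^2$. Expanding the quotient gives

$$\frac{d_j+\Delta_j}{\sum_l(d_l+\Delta_l)^2}-\frac{d_j}{\sum_ld_l^2}=\frac{\Delta_j}{\sum_ld_l^2}-\frac{2d_j\sum_ld_l\Delta_l}{(\sum_ld_l^2)^2}+O\Big(\frac{\varepsilon^2}{k\delta}\Big).$$

Substituting the three approximations proves (a).

(b) Both operators send constants to $0$ and send $Q$ to $1$. For fixed $i$ we may therefore replace $g$ by

$$\tilde g=g-g(U_i)-\frac{g'(U_i)}{Q'(U_i)}\{Q-Q(U_i)\}.$$

Let $D$ be the minimum in the statement. Within $2\delta$ of $U_i$ we have $|\tilde g'|\le CD$ and $|\tilde g|\le C\delta D$. The difference to be bounded is

$$\sum_j\{T_{i,i+j}-t_j(U_i)\}\,\tilde g(U_{i+j})+\sum_jt_j(U_i)\{\tilde g(U_{i+j})-\tilde g(U_i+j/n)\}.$$

Each sum is $O(\varepsilon D)$.

(c) The remainder is $\sum_j\{(t_jg)(U_{l-j})-(t_jg)(U_l-j/n)\}$. Each of its $2k+1$ terms is at most $C\|g\|_{(1)}\,\varepsilon\delta/(k\delta)$ in absolute value. ■

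In every application below, only rows of $T$ with index in $I$ are used, $\varepsilon=o_p(1)$, and $\max_{i\in I}|U_i-u_0|=o_p(1)$. Define the convolution matrix $(T_0)_{i,i+j}=-G'(j/k)/(kb)$. By Lemma 3(a) and the formula for $t_j$,

$$\max_{i\in I,\,|j|\le k}|(T-T_0)_{i,i+j}|=o_p\{1/(k\delta)\}.$$

Let $\|\cdot\|$ denote the larger of the maximal absolute row sum and the maximal absolute column sum, with rows restricted to $I$. It bounds the $\ell^1$, $\ell^2$ and $\ell^\infty$ operator norms. We have

$$\|T\|\le C/\delta\ \text{ with probability tending to one},\qquad \|T-T_0\|=o_p(1/\delta). \tag{15}$$

With $r_a=\mathcal T^ar$, we shall also use the telescoping identity

$$T^q[r]-[r_q]=\sum_{a=0}^{q-1}T^{q-1-a}\big(T[r_a]-[\mathcal Tr_a]\big). \tag{16}$$

## Appendix C. Proofs of Theorem 1 and Corollary 1

Every estimator with nonrandom tuning has the form $\langle c,Y\rangle$, where $c$ depends only on $\mathbb X$. Its conditional variance is $\sigma^2\|c\|_2^2$. Given $\mathbb X$, the errors are i.i.d., and the Lindeberg sum at level $x>0$ is at most

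$$\sigma^{-2}\,\mathbf E\big[e^2\,1\{|e|>x\sigma\|c\|_2/\|c\|_\infty\}\,\big|\,\mathbb X\big].$$

Thus conditional asymptotic normality in probability, and hence unconditional asymptotic normality, follows whenever $\|c\|_\infty/\|c\|_2=o_p(1)$.

Take $I=[i-(q+1)k,\,i+(q+1)k]$, so that $\varepsilon=O_p(k^{-1/2})$. Replace the factors of $T^q$ by $T_0$ one at a time. This changes each entry by $o_p(k^{-1}\delta^{-q})$. The entries of $T_0^q$ are Riemann sums for convolutions of functions of bounded variation. Hence, uniformly in $|j|\le qk$ and in rows $i'$ with $i'\pm qk\in I$,

$$(T^q)_{i',i'+j}=\frac{(-1)^qH_q(j/k)+o_p(1)}{kb^q}. \tag{17}$$

All other entries of these rows vanish. For row $i$ this gives $\|c\|_2^2=\{R(H_q)+o_p(1)\}/(kb^{2q})$ and $\|c\|_\infty/\|c\|_2=O_p(k^{-1/2})$. The variance formula and normality follow.

By (15), (16) and Lemmas 2(a) and 3(b),

$$\mathbf E[\hat Y_i^{(q)}|\mathbb X]-r_q(U_i)=\|r\|_{(q)}\,O_p(\varepsilon\delta^{1-q})=\|r\|_{(q)}\,O_p(\delta\,v_n^{1/2}). \tag{18}$$

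Lemma 2(b), with $J=0$ and with $J=1$, now gives the two bias statements. This proves Theorem 1.

For Corollary 1, note that $v_n\asymp n^{2q}/k^{2q+1}$. If $v_n\to0$, consistency follows from Chebyshev's inequality. Suppose instead that $v_n\ge v>0$ along a subsequence. By conditional normality, any interval of length $v^{1/2}$ has conditional probability at most $\mathbf P(|N(0,1)|\le\frac12)+o_p(1)$. This rules out consistency. The rate follows by balancing $\delta^4$ and $v_n$. ■

## Appendix D. Proof of Theorem 2

Put

$$N=nf_0h,\qquad \lambda=\delta/h,\qquad y_i=\frac{i-nu_0}N,\qquad z_i=\frac{X_{(i)}-x_0}h .$$

Take $I=\{i:|i-nu_0|\le3N+(q+1)k\}$. The estimator is $\langle c,Y\rangle$ with $c=(T^\top)^qW$. By passing to subsequences, it suffices to consider two cases: $\lambda$ is bounded away from zero, or $\lambda\to0$.

In each case we prove the variance formula, normality, and

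$$\langle W,T^q[r]\rangle=\langle W,[r_q]\rangle+\|r\|_{(q+1)}\,o_p(V^{1/2}), \tag{19}$$

where the $o_p$ term is uniform in $r$.

**Part I (the weights).** We have $\max_i|U_i-i/n|=O_p(n^{-1/2})=o_p(h)$. Hence $z_i=y_i+o_p(1)$ uniformly over $|y_i|\le3$. By monotonicity, all other indices satisfy $|z_i|>5/2$ with probability tending to one.

Since $K$ is Lipschitz, Riemann sums show that $\mathbf S_n=\big(N^{-1}\sum_iz_i^{a+a'}K(z_i)\big)_{a,a'}$ converges to $\mathbf S$ in probability. Let $\hat K$ be (2) with $\mathbf S_n$ in place of $\mathbf S$. Then, uniformly in $i$,

$$NW_i=\hat K(z_i)=K^*(y_i)+o_p(1),\qquad \|\hat K-K^*\|_{(q)}=o_p(1),\qquad \|W\|_1=O_p(1). \tag{20}$$

**Part II ($\lambda$ bounded away from zero).** Now $|I|=O(k)$, and $\vartheta=h/b=N/k$ is bounded. Relations (17) and (18) hold uniformly over $|y_i|\le3$. Put

$$\Gamma_\vartheta(t)=\int K^*(y)\,H_q(t-\vartheta y)\,dy .$$

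The integrand has uniformly bounded variation in $y$. So (17) and (20) give, uniformly in $l$,

$$c_l=\frac{(-1)^q\,\Gamma_\vartheta\{(l-nu_0)/k\}+o_p(1)}{kb^q}.$$

Only $O(k)$ of the $c_l$ are nonzero, and $\Gamma_\vartheta$ has uniformly bounded variation. Thus $\|c\|_2^2=\{R(\Gamma_\vartheta)+o_p(1)\}/(kb^{2q})$.

The Fourier transform of $\Gamma_\vartheta$ is a product of two nonzero entire functions. Hence $R(\Gamma_\vartheta)$ is positive for $\vartheta\ge0$, and it is continuous in $\vartheta$ by Plancherel's theorem. A change of scale gives $V_1=\sigma^2R(\Gamma_\vartheta)/(kb^{2q})\asymp n^{-1}\delta^{-2q-1}$. Also $V_2/V_1=O(1/N)\to0$. This proves the variance formula. Normality holds because $\|c\|_\infty/\|c\|_2=O_p(k^{-1/2})$, and (19) follows from (18).

**Part III ($\lambda\to0$).** Here $\ell=O(\log(1/\lambda))$ and $\ell=O(\log n)=o(\sqrt k)$. Lemma 1 therefore gives

$$\varepsilon(\varepsilon+\lambda)=o_p(k^{-1/2}). \tag{21}$$

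*Step 1: summation by parts.* Let $\Phi$ be any function supported in $[-2,2]$ with $\|\Phi\|_{(q)}<\infty$. Put $g_0=\Phi\{(Q-x_0)/h\}$ and $g_a=(\mathcal T^*)^ag_0$. For $0\le a\le q$,

$$(T^\top)^a[g_0]=[g_a]+\sum_{j=0}^{a-1}(T^\top)^{a-1-j}\,\Pi_j,\qquad \Pi_j=T^\top[g_j]-[g_{j+1}]. \tag{22}$$

With probability tending to one, all these vectors are supported in $\{l:|y_l|\le5/2\}$. On such vectors, the norm $|v|_N=N^{-1/2}\|v\|_2$ is at most $C\|v\|_\infty$.

Lemma 2(a) gives $\|g_j\|_{(a)}\le C\|\Phi\|_{(q)}h^{-j-a}$ for $j+a\le q$. Lemma 3(a) and (c), together with (15), then give

$$\|\Pi_j\|_\infty\le C\|\Phi\|_{(q)}\frac{\varepsilon}{\delta h^j},\qquad \|(T^\top)^a[g_0]\|_\infty\le C\|\Phi\|_{(q)}\big(h^{-a}+\varepsilon\delta^{-a}\big). \tag{23}$$

These bounds hold for all $\Phi$ on a single event of probability tending to one. In particular, $\Phi$ may be random.

Take $\Phi=\hat K$, so that $[g_0]=NW$. In (22) with $a=q$, the terms with $j\ge1$ are uniformly $O_p(\varepsilon\lambda\delta^{-q})$. By (21), in the norm $|\cdot|_N$,

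$$Nc=[g_q]+(T^\top)^{q-1}\Pi_0+o_p(k^{-1/2}\delta^{-q}). \tag{24}$$

*Step 2: the smooth term.* Let $Mg=\sum_j\omega_jA_j(\alpha_jg)$. By (13), $(\mathcal T^*g)^{(a)}=-Mg^{(a+1)}+O(\|g\|_{(a)})$. Using this $q$ times, and then the chain rule, gives

$$g_q=(-M)^qg_0^{(q)}+O_p(h^{1-q}),\qquad g_0^{(q)}=h^{-q}Q'^q\,\hat K^{(q)}\{(Q-x_0)/h\}+O_p(h^{1-q}).$$

Within $O(h)$ of $u_0$ we have $Q'=1/f_0+o(1)$ and $\alpha_j=f_0+o(1)$. The averages $A_j$ extend over distances at most $\delta=o(h)$. The function $K^{*(q)}$ is bounded, and it is continuous except possibly at $\pm1$.

It follows that $h^qg_q(U_l)-(-1)^qK^{*(q)}(y_l)$ is uniformly $O_p(1)$. It is uniformly $o_p(1)$ for $y_l$ outside any fixed neighbourhood of $\pm1$. Hence, in $|\cdot|_N$,

$$[g_q]=\big((-1)^qh^{-q}K^{*(q)}(y_l)\big)_l+o_p(h^{-q}). \tag{25}$$

*Step 3: the spacing term.* Insert Lemma 3(a) in Lemma 3(c). Replace the value of $g_0/Q'$ at $U_{l-j}$ by its value at $U_l$, which changes it by $O_p(\lambda)$. Uniformly in $l$, this gives

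$$(\Pi_0)_l=\frac{n\,g_0(U_l)}{Q'(U_l)}\,\Lambda_l+O_p\Big(\frac{\varepsilon(\varepsilon+\lambda)}\delta\Big),\qquad \Lambda_l=\sum_{|j|\le k}\Big(\frac{\xi_{l-j,j}}{4\Omega}-\frac{j\,\zeta_{l-j}}{2\Omega^2}\Big). \tag{26}$$

Put $\eta_i=n(U_i-U_{i-1})-1$. For $j>0$ we have $\xi_{ij}=-\xi_{i,-j}=\eta_{i-j+1}+\dots+\eta_{i+j}$. So $\Lambda_l$ is a linear form in the variables $\eta_{l+a}$, $-2k<a\le2k$, and its coefficients do not depend on $l$.

Let $t=(a-\frac12)/k$. In the sum

$$\sum_{|j|\le k}\xi_{l-j,j}=\sum_{j=1}^k\big\{(\eta_{l-2j+1}+\dots+\eta_l)-(\eta_{l+1}+\dots+\eta_{l+2j})\big\},$$

the coefficient of $\eta_{l+a}$ is $-k\operatorname{sgn}(t)(1-|t|/2)+O(1)$. In $\zeta_{l-j}$ its coefficient is

$$\sum_{|a+j-1/2|<j'\le k}j'=\tfrac23k^2\,G(t+j/k)+O(k).$$

Since $\Omega=k^3/3+O(k^2)$, its coefficient in $\Lambda_l$ is

$$-\frac1{k^2}\Big\{\frac34\operatorname{sgn}(t)\Big(1-\frac{|t|}2\Big)+3\int_{-1}^1v\,G(t+v)\,dv+O(1/k)\Big\}.$$

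The second term in braces equals $2G_2'(t)$, where $G_2(t)=\frac3{160}(32-40t^2+20|t|^3-|t|^5)$ on $[-2,2]$. The expression in braces is therefore $\psi(t)+O(1/k)$, with $\psi$ as in (7).

If all $\eta_i$ are equal, the summands of $\Lambda_l$ are odd in $j$, so $\Lambda_l=0$. By (12) we may thus replace $\eta_i$ by $\rho(\mathcal E_i-1)$. This gives $\Lambda_l=-\rho k^{-3/2}Z_l^{(1)}$, where $Z^{(1)}$ is the case $\nu=1$ of the form

$$Z^{(\nu)}_l=k^{-1/2}\sum_{|a|\le(\nu+1)k}\Big\{\psi_\nu\Big(\frac{a-1/2}k\Big)+O(1/k)\Big\}(\mathcal E_{l+a}-1). \tag{27}$$

The coefficients in (27) are nonrandom and do not depend on $l$. Define $Z^{(\nu+1)}=b\,T_0^\top Z^{(\nu)}$. Since $G'$ is odd, a Riemann sum shows that (27) holds for every $\nu\le q$.

Each $Z^{(\nu)}$ is stationary, centred and $O(k)$-dependent, and its fourth moment is bounded. Moreover $\mathbf E(Z_l^{(\nu)})^2\to\kappa_\nu$. From (20), (21) and (26), in $|\cdot|_N$,

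$$\Pi_0=-b^{-1}k^{-1/2}\big\{(K^*(y_l)Z_l^{(1)})_l+o_p(1)\big\}.$$

Now apply $T^\top$ to the vector in braces. By (15), replacing $bT^\top$ by $bT_0^\top$ costs $o_p(1)$ in $|\cdot|_N$. Moving the factor $K^*(y_l)$ outside the convolution costs $O_p(\lambda)$, because $K^*$ is Lipschitz. After $q-1$ such steps, (24) and (25) give, with $Z=Z^{(q)}$ and in $|\cdot|_N$,

$$Nc=\Big((-1)^qh^{-q}K^{*(q)}(y_l)-b^{-q}k^{-1/2}K^*(y_l)Z_l\Big)_l+o_p\big(h^{-q}+k^{-1/2}\delta^{-q}\big). \tag{28}$$

*Step 4: variance and normality.* Consider the averages

$$N^{-1}\sum_lK^*(y_l)^2Z_l^2\qquad\text{and}\qquad N^{-1}\sum_lK^{*(q)}(y_l)K^*(y_l)Z_l .$$

Their means tend to $\kappa_qR(K^*)$ and $0$. By $O(k)$-dependence, their variances are $O(k/N)=O(\lambda)$. Squaring (28) therefore gives

$$\|c\|_2^2=\frac1N\Big\{\frac{R(K^{*(q)})}{h^{2q}}+\frac{\kappa_qR(K^*)}{kb^{2q}}\Big\}\{1+o_p(1)\}.$$

The second term, multiplied by $\sigma^2$, is $V_2$. As for the first, $V_1=\sigma^2R(K^{*(q)}*G_{q,b/h})/(Nh^{2q})$, and $R(K^{*(q)}*G_{q,b/h})\to R(K^{*(q)})$ because $b/h\to0$. This proves the variance formula. By (23), $\|c\|_\infty/\|c\|_2=O_p(\sqrt{\ell/N})=o_p(1)$, which gives normality.

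*Step 5: proof of (19).* Pair (16) with $W$ and move the powers of $T$ onto $W$. For $a\le q-1$, (23) gives $\|(T^\top)^aW\|_1=O_p(h^{1-q}+\varepsilon\delta^{1-q})$. By Lemmas 2(a) and 3(b), each $T[r_a]-[\mathcal Tr_a]$ is bounded on $I$ by $C\varepsilon\delta\|r\|_{(q+1)}$. The remainder in (19) is thus

$$\|r\|_{(q+1)}\,O_p\big(\varepsilon\delta h^{1-q}+\varepsilon^2\delta^{2-q}\big).$$

Since $N\asymp k/\lambda$,

$$\frac{\varepsilon\delta h^{1-q}}{V_1^{1/2}}=O_p\big(h^2\sqrt{\lambda\ell}\big),\qquad \frac{\varepsilon^2\delta^{2-q}}{V_2^{1/2}}=O_p\big(h^2\lambda^{3/2}\ell\big).$$

Both ratios are $o_p(1)$, which proves (19).

**Part IV (conditional bias).** By (19), (20) and Lemma 2(b) with $J=1$,

$$\mathbf E[\hat m^{(q)}_{k,h}(x_0)|\mathbb X]=\sum_iW_i\,m^{(q)}(X_{(i)})+B_q(x_0)\,\delta^2+o_p(\delta^2+V^{1/2}).$$

The weights reproduce polynomials of degree $p$, and $\sum_iW_iz_i^s\to\mu$ in probability by (20). Taylor's formula shows that the sum equals $m^{(q)}(x_0)+\beta h^s+o_p(h^s)$.

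**Part V (the constants).** The Fourier transform of $\psi_q$ is a product of nonzero entire functions, so $\kappa_q>0$. Substituting $t=2v$ in (7) gives

$$\kappa_1=\frac94\int_0^1(1-9v+12v^2-4v^4)^2\,dv=\frac94\cdot\frac{83}{315}=\frac{83}{140}.\qquad ■$$

## Appendix E. Proof of Corollary 2

Use (19), the uniform part of Lemma 2(b), and Taylor's formula. Uniformly on $\mathcal M$, the bias is $O_p(h^s+\delta^2)+o_p(V^{1/2})$. The variance does not depend on $m$, and $V$ has the order of the last two terms of (9). This proves the upper bound.

For the lower bound, let $P_s$ be the monic orthogonal polynomial of degree $s$ for the weight $K$. Integration against $K^*$ annihilates $P_s$ and evaluates polynomials of degree at most $p$ at zero. Hence $\mu=-P_s(0)$. Since $P_s$ is even and has simple zeros, $\mu\ne0$. If $s=2$, then $\mu=\int t^2K>0$.

A small positive multiple of $(x-x_0)^{q+2}+\mu(x-x_0)^{q+s}$ belongs to $\mathcal M$. For this function $\beta>0$ and $B_q(x_0)=q\,m^{(q+2)}(x_0)/(10f_0^2)>0$. The two bias terms cannot cancel, so Theorem 2 gives the lower bound in (9).

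Denote the right side of (9) by $\varrho^2$, and suppose that $\varrho\le1$. Then $h\le\varrho^{1/s}$ and $\delta\le\varrho^{1/2}\le\varrho^{1/s}$. The last two terms of (9) give

$$\varrho^2\ge C^{-1}n^{-1}\varrho^{-(2q+1)/s},\qquad \varrho^2\ge n^{-2}\varrho^{-1/s-(2q+1)/2}.$$

Together these imply $\varrho^2\ge C^{-1}n^{-\tau}$. The stated $h$ and $k$ satisfy Assumption 3 and make all four terms $O(n^{-\tau})$. Finally, the first entry in the definition of $\tau$ is at most the second exactly when $(2q+5)s+2\le4(2s+2q+1)$. This is the condition $(2q-3)s\le8q+2$. ■

## Appendix F. Proof of Theorem 3

The upper bound in (11) gives $\delta^{2J}=o(h^s)$. Since $2J\le s$, it also gives $\lambda\to0$. The lower bound in (11) shows that $(nh)^{2q}/k^{2q+1}$ decays like a power of $n$. Hence

$$(k^{-1/2}+\varepsilon)\,\delta^{-q}=o_p(h^{-q}). \tag{29}$$

Part III of Appendix D applies to each of $k,2k,\dots,Jk$, with $V^{1/2}\asymp N^{-1/2}h^{-q}\asymp h^s$.

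The $\pi_a$ are bounded. They are the Lagrange weights for evaluation at zero from the nodes $(ak+\frac12)^2$. Thus $\sum_a\pi_a=1$, and $\sum_a\pi_a(ak+\frac12)^{2\nu}=0$ for $1\le\nu<J$. Let $\mathcal T_{ak}$ be $\mathcal T$ with $ak$ in place of $k$. Lemma 2(b) gives

$$\sum_a\pi_a\mathcal T_{ak}^q\,r=m^{(q)}\circ Q+O(\delta^{2J}+n^{-2})=m^{(q)}\circ Q+o(h^s),$$

uniformly in $u$ and on $\mathcal M$. As in Part IV of Appendix D, (19) now shows that the bias is $\beta h^s+o_p(h^s)$. It is $O_p(h^s)$ uniformly on $\mathcal M$.

Let $\tilde c$ be the coefficient vector of (10). By (28) and (29), in $|\cdot|_N$,

$$N\tilde c=\big((-1)^qh^{-q}K^{*(q)}(y_l)\big)_l+o_p(h^{-q}).$$

By (23), $\|N\tilde c\|_\infty=O_p(h^{-q})$. These two facts give the variance formula and normality at the nonrandom bandwidth $h$. The bound on the mean squared error follows.

Now consider bandwidths $th$ with $t\in[\frac12,2]$. The weights satisfy $NW_i(t)=\hat K_t(z_i)$, where

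$$\hat K_t(z)=(1,0,\dots,0)\,\mathbf S_n(t)^{-1}\big(1,z/t,\dots,(z/t)^p\big)^\top\frac{K(z/t)}t,\qquad \mathbf S_n(t)_{aa'}=\frac1{tN}\sum_i\Big(\frac{z_i}t\Big)^{a+a'}K\Big(\frac{z_i}t\Big).$$

The argument in Part I of Appendix D gives $\mathbf S_n(t)\to\mathbf S$ and $\sum_iW_i(t)z_i^s\to t^s\mu$ in probability, uniformly in $t$. Each entry of $\partial_t\mathbf S_n(t)$ is $N^{-1}$ times a sum of $O_p(N)$ bounded terms. Since $\|K\|_{(q+1)}<\infty$, we obtain

$$\sup_t\big(\|\hat K_t\|_{(q)}+\|\partial_t\hat K_t\|_{(q)}\big)=O_p(1).$$

Both functions are supported in $[-2,2]$.

Apply (23) with $\Phi=\hat K_t$. This makes Step 5 of Appendix D uniform in $t$. The conditional bias at bandwidth $th$ is therefore $\beta t^sh^s+o_p(h^s)$, uniformly in $t$.

Next apply (23) with $\Phi=\partial_t\hat K_t$, and use (29). This gives $\sup_t\|\partial_t\tilde c(t)\|_2=O_p(N^{-1/2}h^{-q})$. For $0<x\le\frac12$,

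$$\mathbf E\Big[\sup_{|t-1|\le x}|\langle\tilde c(t)-\tilde c(1),e\rangle|\ \Big|\ \mathbb X\Big]\le\sigma\int_{1-x}^{1+x}\|\partial_t\tilde c(t)\|_2\,dt=x\,O_p(N^{-1/2}h^{-q}),$$

where the $O_p$ bound does not depend on $x$. Let $n\to\infty$ and then $x\to0$. Since $\hat h/h\to1$ in probability, Markov's inequality and the uniform bias expansion give

$$\tilde m^{(q)}_{k,\hat h}(x_0)-\tilde m^{(q)}_{k,h}(x_0)=o_p(N^{-1/2}h^{-q}).$$

Slutsky's theorem completes the proof. ■

## Appendix G. Proof of Corollary 3

The kernel satisfies Assumption 2 with $q+1$ in place of $q$. On $[-1,1]$, $K^*$ is $(1-t^2)^{q+1}$ times a polynomial of degree at most $p$. So $\Psi=(-1)^qK^{*(q)}/q!$ is $G$ times a polynomial of degree at most $p+q$.

Integration by parts gives $\int t^j\Psi=1\{j=q\}$ for $0\le j\le p+q$. The moment matrix of $G$ is invertible, so these two properties determine $\Psi$. It is therefore the equivalent kernel for the $q$-th coefficient of the Epanechnikov fit of degree $p+q$.

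By Theorem 3.1 of Fan and Gijbels (1996), the corresponding estimator of $m^{(q)}(x_0)$ has asymptotic bias and variance

$$\frac{q!}{(q+s)!}\Big(\int t^{q+s}\Psi\Big)\,m^{(q+s)}(x_0)\,h^s\qquad\text{and}\qquad \frac{(q!)^2\sigma^2R(\Psi)}{nf_0h^{2q+1}}.$$

Integration by parts also gives $q!\int t^{q+s}\Psi=(q+s)!\,\mu/s!$. These are therefore the expressions in Theorem 3. ■
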